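\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs{w}}
\newcommand{\z}{\bs{z}}
\newcommand{\dd}{\bs{d}}
\newcommand{\B}{\bs{\mathcal B}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Bias-Compensated Diffusion LMS Strategies\\ with Unknown Noise Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bias-compensated diffusion LMS is known to be asymptotically unbiased, with an explicit steady-state error, when every node is given the variance of its input noise. We determine how far this hypothesis can be removed in a connected network with independent data, finite fourth moments and a nonzero parameter vector. All input and output noise variances may be unknown and may differ between nodes. Whenever the second moments of the data determine the parameter, a distributed calibration makes the algorithm converge in mean square to its known-variance counterpart, at every step-size for which the latter is mean-square stable. The condition holds for almost all regressor covariances if there are at least three nodes and two coefficients, and for all covariances if a single node knows one of its noise variances. No estimator is asymptotically unbiased on a strictly larger set of Gaussian models than the calibrated algorithm. We also derive a linear, constant step-size diffusion algorithm that uses no variance information and whose cost is linear in the filter length. With at least three nodes and three coefficients, it is asymptotically unbiased and mean-square stable for almost all regressor covariances, over an explicit range of step-sizes.
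\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a sensor measures the input of a linear system through noise, least-squares estimates of the system parameters shrink toward zero. For an isolated sensor with temporally independent Gaussian data, the amount of shrinkage cannot be learned from the observations \cite{reiersol}. Corrections therefore use side information. Total least squares needs the ratio of the input and output noise variances \cite{golub}. Bias-compensated filters need one of the two variances, and this is still so in recent designs such as \cite{plaimer}.

Over networks, the problem has been treated by distributed total least squares \cite{dtls} and by bias-compensated recursive least squares \cite{bcrls}. Abdolee and Champagne \cite{AC} introduced a bias-compensated form of the diffusion least-mean-squares (LMS) strategies of \cite{cattivelli}. Their Theorems 1 and 2 give asymptotic unbiasedness, the mean-square deviation (MSD) and the excess mean-square error (EMSE), provided that the input noise variance of every node is known. They also propose a variance estimator. It lies outside their theorems, and it neglects the output noise. Later work added noisy links \cite{zhangso} and other real-time variance estimators \cite{xu,bcnlms}. To our knowledge, none of these algorithms has been proved unbiased for temporally independent Gaussian regressors with all variances unknown.

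A network has a resource that an isolated sensor lacks: its nodes observe the same system through different regressor covariances. The use of several data groups for identification goes back to Wald \cite{wald}, and the set of models compatible with given second moments is the subject of the Frisch scheme \cite{frisch}. The closest results are the two-cluster estimator of Markovsky, Kukush and Van Huffel \cite{markovsky} and the causal Dantzig estimator \cite[Sec.~2.4]{dantzig}. Both are centralized batch methods, and both require the unknown input noise level to be shared by the groups. In the model of \cite{AC}, each node has its own noise levels.

In this paper, we remove the known-variance hypothesis of \cite{AC} as far as is possible, without assuming any relation between the variances of different nodes. Under Assumption~\ref{as:data} below, the contributions are:
a) a description of the parameters compatible with the data, with conditions for uniqueness (Theorem~\ref{th:alias});
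b) a calibrated form of the algorithms of \cite{AC} that is asymptotically unbiased and has exactly their known-variance steady-state MSD and EMSE, for all mean-square stable step-sizes and on a set of models that cannot be enlarged (Theorem~\ref{th:main}, the main result);
c) the optimal exponent of the calibration error for Gaussian models in that set with unconstrained positive variances and finite contact order, an integer defined in Section~\ref{sec:problem} (Theorem~\ref{th:rate}); and
d) a linear, constant step-size algorithm that needs no calibration and is unbiased under a rank condition, which is generic for at least three nodes and three coefficients (Theorem~\ref{th:linear}).

Section~\ref{sec:problem} sets up the model and examines what the data can determine. Section~\ref{sec:alg} develops the algorithms and Section~\ref{sec:analysis} analyzes them. Each theorem is stated after the derivation that proves it. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

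\textit{Notation:} The field $\F$ is $\mathbb R$ or $\mathbb C$, and complex Gaussian variables are circular. We write $(\cdot)^*$ for conjugate transposition, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_\Sigma^2=x^*\Sigma x$ and $[X,Y]=XY-YX$. The all-ones vector is $\one$, and $1_G$ is the indicator of an event $G$. ``Almost every'' refers to Lebesgue measure. The constant $K$ may change between occurrences but does not depend on time.

\section{Problem Statement}\label{sec:problem}
Consider $N$ nodes on a connected undirected graph, and let $\mathcal N_k$ consist of node $k$ and its neighbors. At time $i\ge1$, node $k$ observes
\begin{equation}
\z_{k,i}=\bs u_{k,i}+\bs n_{k,i}\in\F^{1\times M},\qquad
\dd_k(i)=\bs u_{k,i}w^o+\bs v_k(i)\in\F .
\end{equation}

\begin{assump}\label{as:data}
\begin{itemize}
\item[a)] The variables $\bs u_{k,i}$, $\bs n_{k,i}$, $\bs v_k(i)$, over all $k$ and $i$, are mutually independent. They have zero mean, finite fourth moments, and laws that do not depend on $i$.
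\item[b)] $\E[\bs u_{k,i}^*\bs u_{k,i}]=R_k>0$, $\E[\bs n_{k,i}^*\bs n_{k,i}]=s_kI$, $\E|\bs v_k(i)|^2=t_k$, and $w^o\ne0$.
\end{itemize}
\end{assump}
Compared with the model of \cite{AC}, the input noise need not be Gaussian. Fourth moments of the regressors are implicit in the mean-square analysis there, and $w^o\neq0$ is assumed for its variance estimator. The fourth moment of the output noise is an addition.

The observable second moments are
\begin{equation}\label{eq:moments}
Z_k=\E[\z_{k,i}^*\z_{k,i}]=R_k+s_kI,\qquad
r_k=\E[\z_{k,i}^*\dd_k(i)]=R_kw^o,\qquad
p_k=\E|\dd_k(i)|^2=r_k^*w^o+t_k .
\end{equation}
We describe the prior knowledge of node $k$ by a closed set $\Omega_k\subseteq[0,\infty)^2$ that contains $(s_k,t_k)$. The theorems of \cite{AC} take $\Omega_k=\{s_k\}\times[0,\infty)$ at every node. The choice $\Omega_k=[0,\infty)^2$ means that nothing is known.

A \emph{profile} is a list $(w,\{R_k,s_k,t_k\})$ with $w\ne0$, $R_k>0$ and $(s_k,t_k)\in\Omega_k$. An \emph{alias} of a profile is a different profile with the same moments \eqref{eq:moments}. Mark an alias of the true profile by primes, and let $\delta_k=s_k-s_k'$. Equality of the moments is equivalent to
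\begin{equation}\label{eq:alias}
R_k'=R_k+\delta_kI,\qquad R_k(w^o-w')=\delta_kw',\qquad t_k'=t_k+\delta_kw^{o*}w'\qquad(1\le k\le N).
\end{equation}
If one $\delta_k$ vanished, then $w'=w^o$ and all of them would vanish. Hence every $\delta_k$ is nonzero. Moreover,
\begin{equation}\label{eq:positive}
w^{o*}w'=w^{o*}(R_k+\delta_kI)^{-1}R_kw^o>0 .
\end{equation}

For each $k$, both $w^o$ and $w'$ lie on the curve
\begin{equation}\label{eq:curve}
s\longmapsto (Z_k-sI)^{-1}r_k,\qquad s<\lambda_{\min}(Z_k).
\end{equation}
The squared norm along this curve has derivative $2r_k^*(Z_k-sI)^{-3}r_k>0$. A profile is therefore determined by its moments and the single number $\|w\|$. The profiles with the true moments and $\|w'\|\le\|w^o\|$ are those with $0\le s_k'\le s_k$ for all $k$, and they form a compact set. It follows that exactly one profile with the true moments has least $\|w\|$. We call it \emph{minimal}. In particular, a profile with no alias is minimal.

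The equations $(Z_k-s_kI)w^o=r_k$ are bilinear in the unknowns, but any two of them have a linear consequence. Indeed, $[Z_k,Z_\ell]=[R_k,R_\ell]$, and substitution of \eqref{eq:moments} gives
\begin{equation}\label{eq:cross}
[Z_k,Z_\ell]\,w^o+s_kr_\ell-s_\ell r_k=Z_kr_\ell-Z_\ell r_k .
\end{equation}
We call \eqref{eq:cross} the \emph{cross-relation}, by analogy with the identity for two convolution channels used in blind identification \cite{xltk}. Here the two operators need not commute.

We can now exclude aliases in four situations.

First, by \eqref{eq:alias} and \eqref{eq:positive}, an alias moves $s_k$ and $t_k$ in strictly opposite directions at every node. This is impossible if some $\Omega_k$ fixes $s_k$, $t_k$ or their ratio.

Second, an alias also satisfies \eqref{eq:cross}. If $R_k$ and $R_\ell$ commute, subtraction gives $\delta_kr_\ell=\delta_\ell r_k$, so $r_k$ and $r_\ell$ must be parallel.

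Third, suppose that $R_1^{-1}R_2$ has simple eigenvalues, as it does for almost every pair, with eigenvectors $x_1,\dots,x_M$. By \eqref{eq:alias}, $w^o-w'$ is a nonzero multiple of some $x_j$, and $w'$ is a multiple of $R_1x_j$. Hence $w^o\in\operatorname{span}\{x_j,R_1x_j\}$.

Fourth, with a third node, $R_3x_j$ must also be parallel to $R_1x_j$. For $M\ge2$, this confines $R_3$ to a finite union of proper subspaces of the Hermitian matrices, and these subspaces do not depend on $w^o$.

To measure how the curves \eqref{eq:curve} separate near $w^o$, define the \emph{contact order} $q$ by
\begin{equation}\label{eq:q}
S_k=\frac{R_k^{-1}}{w^{o*}R_k^{-1}w^o},\qquad
q=\inf\{j\ge1:\ S_k^jw^o\ne S_1^jw^o\text{ for some }k\}.
\end{equation}
The next theorem collects these observations. Its last part is proved in Appendix~\ref{ap:count}.

\begin{thm}\label{th:alias}
Exactly one profile with the true moments is minimal. The true profile has no alias, and is thus minimal, in each of the following cases, whatever the noise variances:
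\begin{itemize}
\item[a)] one node knows $s_k$, $t_k$ or their ratio;
\item[b)] two nodes have commuting $R_k,R_\ell$ and linearly independent $r_k,r_\ell$;
\item[c)] $N\ge2$, $M\ge3$, $R_1^{-1}R_2$ has simple eigenvalues, and $w^o$ lies outside the $M$ subspaces $\operatorname{span}\{x_j,R_1x_j\}$;
\item[d)] $N\ge3$ and $M\ge2$, for almost every $(R_1,\dots,R_N)$ and every $w^o\ne0$.
\end{itemize}
In general, either $q\le M$ and there are at most $M-1$ aliases, or $q=\infty$. In the latter case there is a continuum of aliases if every $(s_k,t_k)$ is an interior point of $\Omega_k$ in $\mathbb R^2$.
\end{thm}

\section{Bias-Compensated LMS Algorithms for Unknown Variances}\label{sec:alg}
\subsection{Calibrated Diffusion LMS Strategies}
Since a profile is determined by its moments and $\|w\|$, the $2N$ unknown variances can be found by a search over one radius. Each node intersects its empirical version of \eqref{eq:curve} with a sphere, and the network selects the smallest sphere on which the nodes agree. Agreement is judged with a tolerance that shrinks more slowly than the sampling error, as is customary in set estimation \cite{cht}. Fix $0<\gamma<1/2$.

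\begin{algorithm}[ht]
\caption{Variance calibration, performed for $L=1,2,4,8,\dots$}\label{alg:cal}
\begin{enumerate}
\item Node $k$ forms the sample averages $\hat Z_k,\hat r_k,\hat p_k$ of its first $L$ observations.
\item For each multiple $\theta$ of $L^{-1/2}$ in $(0,\log L]$, it finds $\check s_k(\theta)<\lambda_{\min}(\hat Z_k)$ such that
\[
\check w_k(\theta)=(\hat Z_k-\check s_k(\theta)I)^{-1}\hat r_k
\]
has norm $\theta$, and sets $\check t_k(\theta)=\hat p_k-\hat r_k^*\check w_k(\theta)$. There is at most one solution. If there is none, the node rejects $\theta$.
\item It also rejects $\theta$ if $\|\check w_k(\theta)-\check w_\ell(\theta)\|>L^{-\gamma}$ for a neighbor $\ell$, or if $(\check s_k(\theta),\check t_k(\theta))$ is farther than $L^{-\gamma}$ from $\Omega_k$.
\item Rejections are forwarded for $N-1$ rounds. Let $\hat\theta$ be the smallest radius that no node rejects. The estimate $\hat{\bs s}_{k,L}$ is $\check s_k(\hat\theta)$ clipped to $[0,L]$, or zero if all radii are rejected.
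\end{enumerate}
\end{algorithm}

Set $\hat{\bs s}_k(i)=\hat{\bs s}_{k,L}$ for $2L<i\le4L$, and $\hat{\bs s}_k(i)=0$ for $i\le2$. We insert these estimates into the general diffusion recursion of \cite{AC}. Its combination matrices are nonnegative and supported on the neighborhoods. The columns of $A_1$ and $A_2$ sum to one, as do the rows of $C$. The choice $A_1=I$ gives the adapt-then-combine strategy, and $A_2=I$ gives combine-then-adapt.

\begin{algorithm}[ht]
\caption{Calibrated bias-compensated diffusion LMS, started at $\w_{k,0}=0$}\label{alg:lms}
\begin{align*}
\bs\phi_{k,i-1}&=\sum_{\ell\in\mathcal N_k}a^{(1)}_{\ell k}\w_{\ell,i-1}\\
\bs\psi_{k,i}&=\bs\phi_{k,i-1}+\mu_k\sum_{\ell\in\mathcal N_k}c_{\ell k}
\big[\z_{\ell,i}^*(\dd_\ell(i)-\z_{\ell,i}\bs\phi_{k,i-1})+\hat{\bs s}_\ell(i)\bs\phi_{k,i-1}\big]\\
\w_{k,i}&=\sum_{\ell\in\mathcal N_k}a^{(2)}_{\ell k}\bs\psi_{\ell,i}
\end{align*}
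The output $\bar\w_{k,i}$ is the projection of $\w_{k,i}$ onto the ball $\|w\|\le\log(i+1)$.
\end{algorithm}

The projection is not fed back. It only prevents rare calibration failures from dominating the moments of the output.

\begin{Remark}
The sample averages cost $O(M^2)$ operations per observation. A calibration takes one eigendecomposition per node and at most $\sqrt L\log L$ scalar root searches and vector exchanges with each neighbor. Its cost per observation thus tends to zero. Remark~\ref{re:cheap} gives an alternative whose total cost is linear in $M$.
\end{Remark}

\subsection{Cross-Relation Diffusion LMS Strategy}
Algorithm~\ref{alg:cal} has growing memory. To obtain a time-invariant algorithm, we let the network solve the linear equations \eqref{eq:cross} on its links by stochastic gradient descent. Node $k$ keeps an estimate $\bs x_k\in\F^M$ of $w^o$ and an estimate $\bs\sigma_k\in\F$ of $s_k$.

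Every product of moments in \eqref{eq:cross} involves two different nodes, so its instantaneous approximation is unbiased. The gradient of the squared residual contains two such products. We evaluate them on different samples, which is the double-sampling device of \cite{baird}.

\begin{algorithm}[ht]
\caption{Cross-relation diffusion LMS, iteration $j$}\label{alg:cross}
Primed data are those of time $2j-1$, and unprimed data are those of time $2j$. All residuals use the previous iterates.
\begin{align*}
\bs\xi_{k\ell}&=\z_k^*\big[\z_k\z_\ell^*(\dd_\ell-\z_\ell\bs x_k)+\bs\sigma_\ell\dd_k\big]
-\z_\ell^*\big[\z_\ell\z_k^*(\dd_k-\z_k\bs x_k)+\bs\sigma_k\dd_\ell\big],\quad \ell\in\mathcal N_k\setminus\{k\}\\
\bs\psi_k&=\bs x_k+\mu\sum_{\ell\in\mathcal N_k\setminus\{k\}}\big[\z_\ell'^*\z_\ell',\,\z_k'^*\z_k'\big]\bs\xi_{k\ell}\\
\bs\sigma_k&\leftarrow\bs\sigma_k+\mu\sum_{\ell\in\mathcal N_k\setminus\{k\}}\dd_\ell'^*\z_\ell'(\bs\xi_{k\ell}-\bs\xi_{\ell k}),
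\qquad
\bs x_k\leftarrow\sum_{\ell\in\mathcal N_k}a_{\ell k}\bs\psi_\ell
\end{align*}
\end{algorithm}

Here $A=[a_{\ell k}]$ is doubly stochastic with $\lambda=\|A-\one\one^T/N\|<1$. Metropolis weights with positive self-weights have this property on every connected graph. All products can be evaluated as inner products, so an iteration takes $O(M)$ operations per link and uses only single-hop communication.

\section{Performance Analysis}\label{sec:analysis}
\subsection{Convergence of the Calibration}\label{sec:cal}
Suppose that the true profile is minimal. We show that there are deterministic numbers $\eta_L\to0$ and $\alpha>0$ such that
\begin{equation}\label{eq:P}
\Prob\Big(\max_k|\hat{\bs s}_{k,L}-s_k|>\eta_L\Big)=O(L^{-\alpha}).
\end{equation}
Put $\theta^o=\|w^o\|$ and $\varepsilon=L^{-\gamma}$. The squared norm along \eqref{eq:curve} has a positive derivative. By the implicit function theorem, the triple $(\check w_k,\check s_k,\check t_k)$ therefore exists and is a Lipschitz function of the moments and the radius, in a neighborhood of the true moments and $\theta^o$. Let $K_0$ be a Lipschitz constant for all nodes. At the true moments and $\theta^o$, the triple equals $(w^o,s_k,t_k)$.

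Let $G_L$ be the event that the vector of all sample moments is within $\varepsilon/(4K_0)$ of the true one. Its mean-square error is $O(1/L)$, so Chebyshev's inequality gives $\Prob(G_L^c)=O(L^{2\gamma-1})$.

Let $\theta^+$ be the first grid point not below $\theta^o$. For large $L$, on $G_L$, every triple at $\theta^+$ is within $\varepsilon/4+K_0L^{-1/2}\le\varepsilon/2$ of its true value. No node rejects $\theta^+$, so $\hat\theta\le\theta^+$. Step 3 and the monotonicity of $\check s_k$ then give
\[
-\varepsilon\le\check s_k(\hat\theta)\le s_k+\varepsilon/2 .
\]
In particular, the selected triples are bounded on $G_L$.

Take any sequence $L\to\infty$, and sample moments allowed by $G_L$, along which the selected triples converge. By step 3 and connectivity, the vectors $\check w_k(\hat\theta)$ have a common limit $w'$, and $\|w'\|\le\theta^o$. The other limits satisfy
\[
(s_k',t_k')\in\Omega_k,\qquad Z_k-s_k'I\ge R_k>0,\qquad (Z_k-s_k'I)w'=r_k,\qquad t_k'=p_k-r_k^*w'.
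\]
Also $w'\neq0$, since $r_k\ne0$. The limit is thus a profile with the true moments, and by minimality it is the true profile. Hence the selected triples converge to the truth uniformly on $G_L$. This proves \eqref{eq:P} with $\alpha=1-2\gamma$.

\subsection{Mean and Mean-Square Convergence}\label{sec:transfer}
Let $\w_i=\col_k\{\w_{k,i}\}$, and define $\bar\w_i$ likewise. Let $\w_i^\kn$ be the unprojected iterate obtained from the same data with the true variances, which is the iterate analyzed in \cite{AC}. Then
\begin{equation}\label{eq:rec}
\w_i^\kn=\B_i\w_{i-1}^\kn+\bs f_i,\qquad \w_i=(\B_i+\bs E_i)\w_{i-1}+\bs f_i ,
\end{equation}
where, with $\mathcal A_n=A_n\otimes I_M$ and $\mathcal M=\diag_k\{\mu_kI_M\}$,
\begin{align*}
\bs Q_{k,i}&=\sum_\ell c_{\ell k}(\z_{\ell,i}^*\z_{\ell,i}-s_\ell I), &
\B_i&=\mathcal A_2^T\big(I-\mathcal M\diag_k\{\bs Q_{k,i}\}\big)\mathcal A_1^T,\\
\bs f_i&=\mathcal A_2^T\mathcal M\col_k\Big\{\sum_\ell c_{\ell k}\z_{\ell,i}^*\dd_\ell(i)\Big\}, &
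\bs E_i&=\mathcal A_2^T\mathcal M\diag_k\Big\{\sum_\ell c_{\ell k}(\hat{\bs s}_\ell(i)-s_\ell)I\Big\}\mathcal A_1^T .
\end{align*}
Define the linear map $\mathcal F(\Sigma)=\E[\B_i^*\Sigma\B_i]$. We assume the exact mean-square stability condition of the known-variance algorithm, $\rho(\mathcal F)<1$.

\emph{The known-variance iterate.} Let $P=\sum_{n\ge0}\mathcal F^n(I)\ge I$. Then $\mathcal F(P)=P-I\le\beta^2P$ for some $0<\beta<1$. Write $\tn{\bs y}=(\E\|\bs y\|_P^2)^{1/2}$. If $\bs y$ depends only on data from before time $i$, then
\begin{equation}\label{eq:contract}
\tn{\B_i\bs y}\le\beta\,\tn{\bs y}.
\end{equation}
The vector $\bs h_i=(I-\B_i)(\one\otimes w^o)-\bs f_i$ has zero mean by \eqref{eq:moments}, and
\[
\one\otimes w^o-\w_i^\kn=\B_i\cdots\B_1(\one\otimes w^o)+\sum_{j=1}^i\B_i\cdots\B_{j+1}\bs h_j .
\]
The first term tends to zero in mean square. The terms of the sum have zero mean and are uncorrelated, because $\bs h_j$ is independent of all later data. We thus recover the conclusions of \cite{AC}:
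\begin{equation}\label{eq:steady}
\E\w_i^\kn\to\one\otimes w^o,\qquad
\E\|\one\otimes w^o-\w_i^\kn\|_\Sigma^2\to\E\|\bs h_1\|^2_{(I-\mathcal F)^{-1}(\Sigma)} .
\end{equation}
The MSD and EMSE of node $k$ correspond to the matrices $\Sigma$ whose only nonzero block is the $k$th diagonal one, equal to $I_M$ and $R_k$ respectively.

We also need a dominating sequence. Extend the data to all integer times and put $\bs Y_i=\sum_{j\le i}\|\B_i\cdots\B_{j+1}\bs f_j\|$. Then $\|\w_i^\kn\|\le\bs Y_i$. The $\bs Y_i$ are identically distributed, and they are square integrable by \eqref{eq:contract}.

\emph{The difference of the iterates.} By \eqref{eq:rec}, $\bs\Delta_j=\w_j-\w_j^\kn$ satisfies
\begin{equation}\label{eq:delta}
\bs\Delta_j=\B_j\bs\Delta_{j-1}+\bs E_j\bs\Delta_{j-1}+\bs E_j\w_{j-1}^\kn .
\end{equation}
Fix a large $i$ and let $m=\lceil\sqrt i\,\rceil$. Clipping ensures $\|\bs E_j\|\le Kj$, so \eqref{eq:contract} and \eqref{eq:delta} give the crude bound $\tn{\bs\Delta_m}\le(Km)^m$.

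For $m\le j\le i$, let $\Gamma_j$ be the event that every calibration used at times $m+1,\dots,j$ has error at most its $\eta_L$. These events decrease with $j$, and $\Gamma_j$ depends only on data from before time $j$. Summing \eqref{eq:P} over the powers of two $L\ge m/4$ gives $\Prob(\Gamma_i^c)=O(i^{-\alpha/2})$.

Let $\eta(j)$ be the $\eta_L$ of the calibration used at time $j$, and put $D_j=\tn{1_{\Gamma_j}\bs\Delta_j}$. Multiplying \eqref{eq:delta} by $1_{\Gamma_j}$ and applying \eqref{eq:contract}, we get
\[
D_j\le(\beta+K\eta(j))D_{j-1}+K\eta(j),\qquad m<j\le i .
\]
For large $i$, the factor in parentheses is at most $\bar\beta=(1+\beta)/2$ throughout this range. Therefore
\begin{equation}\label{eq:D}
D_i\le\bar\beta^{\,i-m}(Km)^m+K\sum_{j=m+1}^i\bar\beta^{\,i-j}\eta(j)\longrightarrow0,
\end{equation}
where the first term decays exponentially because $m\log m=o(i)$.

\emph{The output.} Compare $\bar\w_i$ with the blockwise projection of $\w_i^\kn$. Projection is nonexpansive, so
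\[
\|\bar\w_i-\w_i^\kn\|\le1_{\Gamma_i}\|\bs\Delta_i\|+2\sqrt N\log(i+1)\,1_{\Gamma_i^c}+\bs Y_i1_{\{\bs Y_i>\log(i+1)\}} .
\]
Each term on the right tends to zero in mean square.

\emph{The converse.} A profile that is not minimal has a minimal alias with a different parameter vector. Gaussian data have the same law under both, so the mean of an estimator cannot converge to the correct vector under both. We have proved our main result.

\begin{thm}\label{th:main}
Let Assumption~\ref{as:data} hold on a connected network, and let the true profile be minimal, as it is whenever it has no alias. Let the step-sizes and combination matrices be any for which $\rho(\mathcal F)<1$. Then Algorithms~\ref{alg:cal} and~\ref{alg:lms} satisfy
\begin{equation}\label{eq:main}
\lim_{i\to\infty}\E\|\bar\w_i-\w_i^\kn\|^2=0 .
\end{equation}
In particular, the output of every node is asymptotically unbiased and bounded in mean square, and its steady-state MSD and EMSE equal the known-variance values \eqref{eq:steady}.

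For Gaussian data, no estimator, even a centralized one, is asymptotically unbiased on a set of profiles that strictly contains the minimal ones.
\end{thm}

\begin{Remark}
A condition that ensures $\rho(\mathcal F)<1$ for all $A_1,A_2$ is
\[
0<\mu_k<2\lambda_{\min}(\E\bs Q_{k,i})/\|\E\bs Q_{k,i}^2\|\qquad(1\le k\le N).
\]
It gives $\E(I-\mu_k\bs Q_{k,i})^2<I$, and by convexity a combination step does not increase $\max_k\E\|\bs y_k\|^2$. This is the argument of \cite{chensayed}. The mean-stability range, which \cite{AC} states to suffice in mean square as well, does not suffice in general; see Section~\ref{sec:examples}.
\end{Remark}

\begin{Remark}
The calibration is compatible with tracking. Let $\Omega_k=[0,\infty)^2$, and replace $w^o$ by a periodic sequence with nonzero average. The sample moments then approach, with mean-square error $O(1/L)$, those of a profile with the averaged parameter, the same $R_k$ and $s_k$, and output variances at least $t_k$. If that profile is minimal, as in Theorem~\ref{th:alias}d), then \eqref{eq:P} holds. The matrices $\B_i$ are unchanged and $\bs Y_i$ has only finitely many different laws, so the proof of \eqref{eq:main} still applies.
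\end{Remark}

\subsection{Rate of the Calibration}
Suppose that the profile is minimal and $q<\infty$. At $s=s_k-\tau/(w^{o*}R_k^{-1}w^o)$, the curve \eqref{eq:curve} takes the value
\[
y_k(\tau)=(I+\tau S_k)^{-1}w^o=\sum_{j\ge0}(-\tau)^jS_k^jw^o
\]
for small $\tau$. With $\zeta_k=S_k^qw^o-S_1^qw^o$, which is nonzero for some $k$, we have
\begin{equation}\label{eq:contact}
y_k(\tau)-y_1(\tau)=(-\tau)^q\zeta_k+O(|\tau|^{q+1}).
\end{equation}
Moreover, $w^{o*}\zeta_k=0$. For $q=1$ this follows from $w^{o*}S_kw^o=1$. For $q\ge2$ it holds because $w^{o*}S_k^qw^o=(S_kw^o)^*S_k^{q-1}w^o$ does not depend on $k$.

Consequently $\|y_k(\tau)\|^2-\|y_1(\tau)\|^2=O(|\tau|^{q+1})$, while each squared norm has derivative $-2$ at zero. For $\theta$ near $\theta^o$, the solutions $\tau_k$ of $\|y_k(\tau_k)\|=\theta$ therefore satisfy $\tau_k-\tau_1=O(|\tau_1|^{q+1})$, and $|\tau_1|$ is comparable to $|\theta-\theta^o|$. By \eqref{eq:contact},
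\begin{equation}\label{eq:sep}
|\theta-\theta^o|^q\le K\max_k\|y_k(\tau_k)-y_1(\tau_1)\| .
\end{equation}

On $G_L$, we know that $\hat\theta\to\theta^o$ uniformly. At $\theta=\hat\theta$, the Lipschitz bound thus gives $\|\check w_k(\hat\theta)-y_k(\tau_k)\|\le\varepsilon/4$ for large $L$. Step 3 then bounds the maximum in \eqref{eq:sep} by $N\varepsilon$. Hence $|\hat\theta-\theta^o|=O(\varepsilon^{1/q})$, and we may take $\eta_L=O(L^{-\gamma/q})$ in \eqref{eq:P}. By \eqref{eq:D}, $D_i=O(i^{-\gamma/q})$.

For a lower bound we use the two-point method \cite[Ch.~2]{tsybakov}. Let the data be Gaussian, with every $(s_k,t_k)$ interior to $\Omega_k$. For small $\tau>0$ and $\delta_k=\tau/(w^{o*}R_k^{-1}w^o)$, the values
\[
w'=y_1(\tau),\qquad R_k'=R_k+\delta_kI,\qquad s_k'=s_k-\delta_k,\qquad t_k'=p_k-w'^*R_k'w'
\]
form a profile. It has the true $Z_k$ and $p_k$, and $r_k'-r_k=R_k'(y_1(\tau)-y_k(\tau))=O(\tau^q)$.

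Since $s_k,t_k>0$, the joint covariance of the observations is positive definite. The Kullback--Leibler divergence between the two laws of $L$ observations is therefore $O(L\tau^{2q})$. Take $\tau$ to be a small multiple of $L^{-1/(2q)}$, and call the resulting profile $\pi_L$. By Pinsker's inequality, the total variation distance is at most $1/2$. An estimate cannot be at distance less than $\delta_1/2$ from both $s_1$ and $s_1'$, so its two probabilities of error at least $\delta_1/2$ sum to at least $1/2$.

Finally, the moments of $\pi_L$ are within $O(L^{-1/2})$ of the true ones. Thus $\Prob(G_L)\to1$ under $\pi_L$ as well, and the upper bound applies there too.

\begin{thm}\label{th:rate}
Under the hypotheses of Theorem~\ref{th:main}, let $q<\infty$, so that $q\le M$. For the chosen $\gamma\in(0,1/2)$,
\[
\max_k|\hat{\bs s}_{k,L}-s_k|=O_{\Prob}(L^{-\gamma/q}),\qquad \|\w_i-\w_i^\kn\|=O_{\Prob}(i^{-\gamma/q}).
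\]
Suppose also that the data are Gaussian and every $(s_k,t_k)$ is interior to $\Omega_k$. Then there are $c>0$ and profiles $\pi_L$ tending to the true one with the following property. For large $L$, every estimator of $s_1$ from $L$ observations at all nodes errs by at least $cL^{-1/(2q)}$ with probability at least $1/4$, under the true profile or under $\pi_L$. Algorithm~\ref{alg:cal} has error $O_{\Prob}(L^{-\gamma/q})$ under both, so it attains every exponent below the limit $1/(2q)$.
\end{thm}

\subsection{Mean and Mean-Square Behavior of the Cross-Relation Strategy}
Stack the state of Algorithm~\ref{alg:cross} as $\bs\chi=\col\{\bs x_1,\dots,\bs x_N,\bs\sigma_1,\dots,\bs\sigma_N\}$, and let $\chi^o$ be its true value. The stacked residuals have the form $\col\{\bs\xi_{k\ell}\}=\bs b_j-\bs H_j\bs\chi$. By spatial independence, $\bs b_j$ and $\bs H_j$ are square integrable, and their means $b$ and $H$ are given by
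\[
b_{k\ell}=Z_kr_\ell-Z_\ell r_k,\qquad (H\chi)_{k\ell}=[R_k,R_\ell]x_k+\sigma_kr_\ell-\sigma_\ell r_k .
\]
By \eqref{eq:cross}, $\bs e_j=\bs b_j-\bs H_j\chi^o$ has zero mean. Let $\bs H_j'$ be the independent copy of $\bs H_j$ formed from the primed data, and let $\mathcal A=\diag\{A^T\otimes I_M,I_N\}$. The algorithm reads
\[
\bs\chi_j=\mathcal A\big[\bs\chi_{j-1}+\mu\bs H_j'^*(\bs b_j-\bs H_j\bs\chi_{j-1})\big].
\]
The error $\tilde{\bs\chi}_j=\chi^o-\bs\chi_j$, started from a deterministic $\tilde\chi_0$, therefore obeys
\begin{equation}\label{eq:chi}
\tilde{\bs\chi}_j=\bs T_j\tilde{\bs\chi}_{j-1}+\bs g_j,\qquad
\bs T_j=\mathcal A(I-\mu\bs H_j'^*\bs H_j),\qquad \bs g_j=-\mu\mathcal A\bs H_j'^*\bs e_j .
\end{equation}
Since $\E\bs g_j=0$, we have $\E\tilde{\bs\chi}_j=T^j\tilde\chi_0$ with $T=\mathcal A(I-\mu H^*H)$.

Let $\mathcal V$ be the subspace of states with $x_1=\dots=x_N$. The matrix $H$ is injective on $\mathcal V$ exactly when the following \emph{rank condition} holds for $x\in\F^M$ and $a\in\F^N$:
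\begin{equation}\label{eq:rank}
[R_k,R_\ell]x+a_kr_\ell-a_\ell r_k=0\ \text{ on every link}\quad\Longrightarrow\quad x=0,\ a=0 .
\end{equation}
This condition does not involve the noise variances. Appendix~\ref{ap:rank} shows that it is generic for $N,M\ge3$.

\emph{Mean behavior.} Both $\mathcal A$ and $\mathcal A^T$ fix $\mathcal V$ pointwise and map $\mathcal V^\perp$ into itself with norm at most $\lambda$. Let $\mu>0$ and $\mu\|H\|^2<2$. Then $I-\mu H^*H$ fixes $\ker H$ and strictly shortens every other vector. Hence $\|Ty\|<\|y\|$ unless $y\in\mathcal V\cap\ker H$, in which case $Ty=y$. So $T^j\to0$ if and only if \eqref{eq:rank} holds.

\emph{Mean-square behavior.} Assume \eqref{eq:rank} and define
\[
\kappa=\min_{y\in\mathcal V,\ \|y\|=1}\|Hy\|^2,\qquad h=\E\|\bs H_j\|^2,\qquad \nu=\E\|\bs e_j\|^2 .
\]
Then $0<\kappa\le\|H\|^2\le h$. Choose
\begin{equation}\label{eq:step}
0<\mu\le\min\Big\{\frac{1-\lambda^2}{2h},\ \frac{\kappa}{8h^2}\Big\}.
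\end{equation}
Write $y=y_c+y_\perp$ with $y_c\in\mathcal V$ and $y_\perp\in\mathcal V^\perp$. We have $\|H\mathcal A^Ty\|^2\ge\frac\kappa2\|y_c\|^2-h\|y_\perp\|^2$. Since $\mu\|H\|^2\le1$,
\begin{align*}
\|T^*y\|^2&\le\|\mathcal A^Ty\|^2-\mu\|H\mathcal A^Ty\|^2\\
&\le(1-\mu\kappa/2)\|y_c\|^2+(\lambda^2+\mu h)\|y_\perp\|^2\le(1-\mu\kappa/2)\|y\|^2 .
\end{align*}
For fixed $y$, the vector $\bs T_jy+\bs g_j$ has mean $Ty$. Its total variance is at most
\[
\mu^2\E\|\bs H_j'^*(\bs H_jy+\bs e_j)\|^2\le2\mu^2h(h\|y\|^2+\nu).
\]
Together with \eqref{eq:step}, this yields
\begin{equation}\label{eq:onestep}
\E\|\tilde{\bs\chi}_j\|^2\le(1-\mu\kappa/4)\,\E\|\tilde{\bs\chi}_{j-1}\|^2+2\mu^2h\nu .
\end{equation}
The same calculation without $\bs e_j$ shows that the positive map $\mathcal G(\Sigma)=\E[\bs T_j^*\Sigma\bs T_j]$ satisfies $\mathcal G(I)\le(1-\mu\kappa/4)I$. Hence $\rho(\mathcal G)<1$. Taking weighted squared norms in \eqref{eq:chi} gives the exact transient relation
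\begin{equation}\label{eq:transient}
\E\|\tilde{\bs\chi}_j\|_\Sigma^2=\E\|\tilde{\bs\chi}_{j-1}\|^2_{\mathcal G(\Sigma)}+\E\|\bs g_1\|^2_\Sigma
+2\operatorname{Re}\big\{\E[\bs g_1^*\Sigma\bs T_1]\,T^{j-1}\tilde\chi_0\big\},
\end{equation}
whose last term decays geometrically. Iterating \eqref{eq:onestep} and \eqref{eq:transient} completes the proof of the following result.

\begin{thm}\label{th:linear}
Let Assumption~\ref{as:data} hold, and run Algorithm~\ref{alg:cross} with a doubly stochastic $A$ such that $\lambda<1$.
\begin{itemize}
\item[a)] For $\mu>0$ with $\mu\|H\|^2<2$, the estimates of $w^o$ and of all $s_k$ are asymptotically unbiased from every initial state if and only if \eqref{eq:rank} holds. The bias then decays geometrically.
\item[b)] Under \eqref{eq:rank} and \eqref{eq:step}, the algorithm is mean-square stable and
\[
\E\|\tilde{\bs\chi}_j\|^2\le(1-\mu\kappa/4)^j\|\tilde\chi_0\|^2+8\mu h\nu/\kappa .
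\]
Its MSD and EMSE evolve according to \eqref{eq:transient}, and $\E\|\tilde{\bs\chi}_j\|^2_\Sigma\to\E\|\bs g_1\|^2_{(I-\mathcal G)^{-1}(\Sigma)}$.
\item[c)] If $N\ge3$ and $M\ge3$, then for every connected graph and every $w^o\ne0$, condition \eqref{eq:rank} holds for almost every $(R_1,\dots,R_N)$.
\end{itemize}
\end{thm}

\begin{Remark}\label{re:cheap}
The steady-state error of Algorithm~\ref{alg:cross} is $O(\mu)$, but we do not claim that it equals the known-variance value. Under \eqref{eq:rank}, that value is reached by using Algorithm~\ref{alg:cross} in place of Algorithm~\ref{alg:cal}. For $L\ge4$, run it from zero on the observations $L/2<i\le L$ with $\mu=L^{-1/2}$. Let $\hat{\bs s}_{k,L}$ be the final $\operatorname{Re}\bs\sigma_k$ clipped to $[0,L]$, and use zero for $L<4$. For large $L$, part b) bounds the mean-square error by $O(L^{-1/2})$, so \eqref{eq:P} holds with $\eta_L=L^{-1/8}$ and $\alpha=1/4$. Section~\ref{sec:transfer} then gives \eqref{eq:main}, at a total cost of $O(M)$ operations per link and observation.
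\end{Remark}

\section{Examples}\label{sec:examples}
The following examples are exact calculations. Unless stated otherwise, $\Omega_k=[0,\infty)^2$ and all noise variances are positive.

\paragraph{Two nodes that succeed only together}
Let $R_1=I_2$, $R_2=\diag\{1,2\}$ and $w^o=[1,1]^T$. Each node alone has a continuum of aliases. For the pair, the left side of \eqref{eq:cross} is $[s_1-s_2,\ 2s_1-s_2]^T$ and the right side is observable. Both variances are thus determined, and Theorem~\ref{th:main} applies at every noise level. In contrast, the quantity targeted by the estimator of \cite{AC}, even at the true parameter, is
\[
\E|\dd_k(i)-\z_{k,i}w^o|^2/\|w^o\|^2=s_k+t_k/\|w^o\|^2 .
\]

\paragraph{White regressors}
If $R_k=\sigma_{u,k}^2I$ for all $k$, then \eqref{eq:alias} shows that the compatible parameters are the vectors $cw^o$ with
\[
\max_k\frac{\sigma_{u,k}^2}{\sigma_{u,k}^2+s_k}\le c\le1+\min_k\frac{t_k}{\sigma_{u,k}^2\|w^o\|^2}.
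\]
For the twenty-node Gaussian network in Table I of \cite{AC}, this is $25/26\le c\le377/375$. Exact compensation in that network needs side information. By Theorems~\ref{th:alias}a) and~\ref{th:main}, one known variance is enough, where the theorems of \cite{AC} require twenty.

\paragraph{Higher contact orders}
Let $N=2$ and $2\le n\le M$. Choose $R_1$ so that the vectors $S_1^jw^o$, $j\ge0$, span a space of dimension $n$. In that space take $y\ne0$ orthogonal to $w^o,\dots,S_1^{n-2}w^o$, and let $R_2=(S_1+yy^*)^{-1}$. Then $S_2=S_1+yy^*$ and $q=n$.

An alias would satisfy $w^o-w'=\tau_1S_1w'=\tau_2S_2w'$ with $\tau_1,\tau_2\ne0$. Since $S_1w^o=S_2w^o$ and $w^{o*}S_1w'>0$, multiplication by $w^{o*}$ gives $\tau_1=\tau_2$. Hence $y^*(I+\tau_1S_1)^{-1}w^o=0$. This nonzero rational function of $\tau_1$ has a numerator of degree at most $n-1$ and a zero of order $n-1$ at the origin, so it has no other zero. Thus every contact order from $2$ to $M$ occurs for a profile with no alias. The first example has $q=1$.

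\paragraph{The stability hypothesis}
For $N=M=1$, real Gaussian data and $R_1=1$, the known-variance algorithm has
\[
\mathcal F=1-2\mu_1+\mu_1^2\big[1+2(1+s_1)^2\big].
\]
It is mean-square stable exactly for $0<\mu_1<2/[1+2(1+s_1)^2]$, whereas the range stated in \cite{AC} is $0<\mu_1<2$. This is why Theorem~\ref{th:main} is stated under $\rho(\mathcal F)<1$.

\section{Conclusion}\label{sec:conclusion}
Differences between the regressor covariances of the nodes can replace knowledge of their noise variances. Under Assumption~\ref{as:data}, calibrated diffusion LMS attains the known-variance steady-state performance on every minimal profile and at every mean-square stable step-size. For Gaussian data, this set of profiles cannot be enlarged. Under a rank condition that is generic for $N,M\ge3$, a linear recursion with constant step-size is already asymptotically unbiased without any variance information. The comparison with the known-variance algorithm is asymptotic, and the constants in our bounds depend on the profile.

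\appendices
\section{Counting the Aliases}\label{ap:count}
Let $\mathcal K$ be the smallest $R_1$-invariant subspace containing $w^o$, and let $n\le M$ be its dimension. The nonzero projections of $w^o$ onto the eigenspaces of $R_1$ form a basis of $\mathcal K$; let $\lambda_1,\dots,\lambda_n$ be the corresponding distinct eigenvalues. The vectors $w^o,\dots,S_1^{n-1}w^o$ form another basis. Consider the property
\begin{equation}\label{eq:degenerate}
R_ky=c_kR_1y\quad\text{for all }y\in\mathcal K\text{ and all }k,\text{ with constants }c_k>0 .
\end{equation}
It implies $S_k=S_1$ on $\mathcal K$, and so $q=\infty$. Conversely, if $q>n$, then $S_k$ and $S_1$ agree on the second basis, which gives \eqref{eq:degenerate}. Thus either $q\le n$, or $q=\infty$ and \eqref{eq:degenerate} holds.

Under \eqref{eq:degenerate}, the values $\delta_k=\tau c_k$ and $w'=(R_1+\tau I)^{-1}R_1w^o$ solve \eqref{eq:alias}. If the variances are interior points, they give an alias for every small $\tau\ne0$.

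It remains to show that $n$ aliases force \eqref{eq:degenerate}. Take two aliases, marked by one and two primes, and put $x'=w^o-w'$ and $x''=w^o-w''$. By \eqref{eq:alias}, $x'=\delta_k'(R_k+\delta_k'I)^{-1}w^o$, and likewise for $x''$. Hence
\[
\delta_k'\,w'^*x''=x'^*R_kx''=\delta_k''\,x'^*w'',
\]
and the middle term equals
\[
\delta_k'\delta_k''\,w^{o*}(R_k+\delta_k'I)^{-1}R_k(R_k+\delta_k''I)^{-1}w^o .
\]
It is nonzero, because the three matrices commute and are positive definite. So $\delta_k''/\delta_k'=w'^*x''/x'^*w''$ does not depend on $k$.

We may therefore write the $j$th alias with $\delta_k=\tau_jc_k$, where $c_1=1$ and the $\tau_j$ are distinct and nonzero. By \eqref{eq:alias}, the vectors $x^{(j)}=\tau_j(R_1+\tau_jI)^{-1}w^o$ satisfy $R_kx^{(j)}=c_kR_1x^{(j)}$, which also shows that $c_k>0$. Any $n$ of them span $\mathcal K$, since the Cauchy matrix $[1/(\lambda_a+\tau_j)]$ is nonsingular. This gives \eqref{eq:degenerate}. If $q<\infty$, there are consequently at most $n-1\le M-1$ aliases.

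\section{Genericity of the Rank Condition}\label{ap:rank}
A connected graph with $N\ge3$ contains two adjacent links, which we label $\{1,3\}$ and $\{2,3\}$. Their equations in \eqref{eq:rank} are
\begin{equation}\label{eq:twolinks}
C_jx+a_jr_3-a_3r_j=0,\qquad C_j=[R_j,R_3],\qquad j=1,2 .
\end{equation}
Suppose that they force $x=0$ and $a_1=a_2=a_3=0$. Since every $r_k$ is nonzero, the remaining links then force $a=0$ by connectivity.

The sum of the squared moduli of the maximal minors of the $2M\times(M+3)$ matrix in \eqref{eq:twolinks} is a real polynomial in the real coordinates of $(R_1,R_2,R_3)$. It suffices to show that this polynomial is nonzero at one Hermitian triple, which need not be positive definite. We construct a real triple, and this serves both fields.

A unitary change of basis (orthogonal if $\F=\mathbb R$) and a rescaling of $a$ reduce the problem to $w^o=\one$. Take $R_3=\diag\{1,\dots,M\}$. For real symmetric $R$, the $(m,n)$ entry of $[R,R_3]$ is $(n-m)R_{mn}$. The off-diagonal entries of $R$ can thus make $[R,R_3]$ any real skew-symmetric matrix, and its diagonal can then make $R\one$ any real vector. So $C_1,C_2,r_1,r_2$ may be chosen freely.

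Work in a real orthonormal basis $e_1,\dots,e_M$ with $e_M$ parallel to $r_3$. Let $C_1$ have ones just above the diagonal, minus ones just below it, and zeros elsewhere. Its first $M-1$ rows show that $C_1x\in\operatorname{span}\{r_3\}$ only if $x$ is a multiple of $x^0=[1,0,1,0,\dots]^T$. Let $C_2=e_2x^{0T}-x^0e_2^T$. Then $C_2x^0=\|x^0\|^2e_2$, which is not parallel to $r_3$ because $M\ge3$.

With $a_3=0$, system \eqref{eq:twolinks} thus has only the zero solution, so the columns belonging to $x,a_1,a_2$ are independent. Since $2M\ge M+3$, we can choose the remaining column $-\col\{r_1,r_2\}$ outside their span. The matrix then has full column rank, which proves Theorem~\ref{th:linear}c).

\end{document}
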